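# Finding a Needle in an Unknown Haystack: The Exact Cost of Not Knowing the Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

One of $M+1$ iid sequences of length $N$ over $k$ letters has pmf $p_1$, and the others have pmf $p_0$. Jedynak and Karakos showed that not knowing $p_0$ and $p_1$ does not move the threshold $\log M\approx ND(p_1,p_0)$ for finding that sequence. We measure the cost of this ignorance as a factor multiplying $M$. For generic pmfs and $M$ at least of order $N$, we determine the best factor up to $1+o(1)$, below, at and above the threshold. It has order $N^{(k-2)/2}$, and its constant is given by the largest eigenvalue of an explicit kernel on a Kullback-Leibler sphere. For $1\ll M\ll N$ there is a further cost, exponential in $N/M$, whose optimal exponent we also find. The lower bounds apply to all estimators.

**Keywords:** reliable detection, outlier hypothesis testing, exact asymptotics, Kullback-Leibler distance, phase transition.

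## 1 Introduction

The question studied here goes back to road tracking in satellite images. Geman and Jedynak (1996) saw tracking break down abruptly as clutter increased, and Yuille and Coughlan (2000) explained this as a phase transition. Jedynak and Karakos (2006) considered the problem of finding one sequence with pmf $p_1$ among $M$ sequences with pmf $p_0$, all of length $N$. Their main result (their Theorem 3) is that a plug-in estimator, which knows neither pmf, has the same phase transition as the maximum likelihood estimator (mle). Its error tends to 0 or to 1 according as $\lim N^{-1}\log M$ is below or above $D(p_1,p_0)$.

Later work has mostly concerned error exponents. Li et al. (2014) showed that the exponent of a generalized likelihood test, computed for fixed $M$, approaches that of the mle as $M\to\infty$. Geiger et al. (2026) obtained the exponent of the mle when $M$ is superlinear and subexponential in $N$. Zhou et al. (2020) gave second-order results for fixed $M$ with a rejection option. Wang (2026) allows exponentially many sequences, but tests between two known outlier laws. In channel decoding, where the analogue of $p_0$ is known, universal rules come within a subexponential factor of the mle; see Feder and Lapidoth (1998) and Elkayam and Feder (2026). These results leave a subexponential factor undetermined.

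Our aim is to determine it. First, we find the exact asymptotic performance of the plug-in estimator and of weighted versions of it, on both sides of the transition and at the transition itself. Second, we prove an inequality which constrains every estimator, and which the weighted estimators meet with equality. Third, we exhibit a second transition, at $M\asymp N$, where not knowing $p_0$ begins to matter.

Let $X=(X_m^n)$, $1\le m\le M+1$, $1\le n\le N$, be an array of independent random variables with values in a set $\mathcal X$ of $k\ge3$ letters. Line $t$, the *target*, has entries with pmf $p_1$. The other lines, the *distractors*, have entries with pmf $p_0\ne p_1$. Both pmfs lie in the set $\mathcal P$ of strictly positive pmfs, whose closure is $\bar{\mathcal P}$. An *estimator* $\phi$ is a sequence of possibly randomized rules for guessing $t$, and $e_\phi$ is its probability of error, averaged over $t$. Logarithms are natural, and

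$$D(u,p)=\sum_a u(a)\log\frac{u(a)}{p(a)},\qquad V(u,p)=\operatorname{Var}_u\Big(\log\frac up\Big),\qquad \nu=\frac{k-2}2 .$$

Throughout, $N\to\infty$ and

$$M\to\infty,\qquad \frac{\log M}{N}\to R\in[0,\infty),\qquad \tau_N=\frac NM\to\tau\in[0,\infty].$$

## 2 Known distributions

The mle picks the line with the largest reward $\sum_n\log(p_1/p_0)(X_m^n)$, with ties broken by independent uniform labels. Let $U$ be the conditional probability, given the target and its label, that a given distractor is preferred to it. The error of the mle is

$$e(M,N)=1-E(1-U)^M .$$

We use this formula for all real $M\ge0$. It increases strictly and continuously from 0 to 1.

For $s>0$, put

$$\beta(s)=\sum_a p_0(a)^{1-s}p_1(a)^s,\qquad q_s=p_0^{1-s}p_1^s/\beta(s).$$

The distance $D(q_s,p_0)$ increases strictly with $s$, from 0 to a limit $R_\infty>D(p_1,p_0)$. Let $R_c=D(q_{1/2},p_0)$. For $R<R_\infty$, define $r,s,q,\rho,V$ by

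$$r=\max(R,R_c)=D(q_s,p_0),\qquad q=q_s,\qquad \rho=\frac1s-1\in(-1,1],\qquad V=V(q,p_0).$$

Thus $\rho$ is positive below the phase transition, zero at it, and negative above it.

Call $(p,r)$ *regular* if $r>0$ and $r\neq-\log p(A)$ for every $A\subset\mathcal X$. Call the pair $(p_0,p_1)$ *generic* if

1. $R<R_\infty$ and $R\ne R_c$;
2. $(p_0,r)$ is regular;
3. the differences between the values of $\log(p_1/p_0)$ generate a dense subgroup of $\mathbb R$.

For each $R$, Lebesgue almost every pair with $R_\infty>R$ is generic.

**Theorem 1** *Let the pair be generic, and let $M$ be real.*

*(a) If $R<R_c$, then $e(M,N)\sim M\beta(1/2)^{2N}/\sqrt{4\pi NV}$.*

*(b) If $R>R_c$, $\rho\neq0$ and $\log M=NR+o(\sqrt N)$, then*

$$\min\{e(M,N),\,1-e(M,N)\}\sim|\Gamma(-\rho)|\,M^\rho\Big(\frac{\beta(s)^N}{\sqrt{2\pi NV}}\Big)^{1+\rho}.$$

These are counterparts of known formulas for random codes (Gallager, 1973; Honda, 2017), and we claim no novelty for them. They serve as the yardstick for what follows. All proofs are in Section 6.

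## 3 Unknown distributions

In the competitive spirit of Feder and Merhav (2002), we compare each estimator with the mle, pair by pair. The *clutter factor* $K_\phi\in[1,\infty]$ is defined by

$$e_\phi=e(K_\phi M,N).$$

Thus $\phi$ does as well among $M$ distractors as the mle does among $K_\phi M$. This measure remains informative when the error does not tend to zero.

Give $\mathcal P$ the Fisher metric $\sum_a du(a)^2/u(a)$, with volume $v$. Let

$$\Sigma=\{u\in\bar{\mathcal P}:D(u,p_0)=r\},$$

and let $\sigma$ be the surface measure on $\Sigma\cap\mathcal P$. The coarea formula reads $dv=dr\,d\sigma/\sqrt{V(u,p_0)}$. Let $\langle f,g\rangle=\sum_a f(a)g(a)/p_0(a)$, with norm $\|\cdot\|$, and put

$$G(q,u)=\exp\Big(\frac\tau2\|q-u\|^2\Big),\qquad b_N=\Big(\frac{N}{2\pi(1+\rho)^{1/\rho}}\Big)^{\nu}.$$

At $\rho=0$, read $(1+\rho)^{1/\rho}$ as $\mathrm e$.

A *weight* is a locally bounded Borel function $w\ge0$ on $\bar{\mathcal P}\times\mathcal P$ that is continuous and positive at each $(u,p)$ with $(p,D(u,p))$ regular. Let $\hat p_m$ be the empirical pmf of line $m$, and $\hat p_{(m)}$ that of the remaining lines pooled. The *weighted estimator* picks a line maximizing

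$$S_m=ND(\hat p_m,\hat p_{(m)})+\log\big(w(\hat p_m,\hat p_{(m)})+1/N\big).$$

If some $\hat p_{(m)}$ is outside $\mathcal P$, it picks arbitrarily. We write $K_w$ for its clutter factor. The choice $w=1$ is the estimator of Jedynak and Karakos.

**Theorem 2** *Let $\tau<\infty$, let $w$ be a weight, and put $\omega(u)=w(u,p_0)/\sqrt{V(u,p_0)}$. For every generic pair,*

$$\frac{K_w}{b_N}\to\kappa_w(q)=\frac1{\omega(q)}\int_\Sigma G(q,u)\,\omega(u)\,d\sigma(u).\tag{1}$$

*If condition 3 is dropped, with $k=2$ allowed, then still $K_w=O(N^\nu)$.*

For instance, if $\log M=NR+o(\sqrt N)$ and $R<D(p_1,p_0)$, the error of the weighted estimator is asymptotic to $(\kappa_wb_N)^\rho e(M,N)$.

To state the converse, group the pairs satisfying conditions 1 and 2 into *families* with the same $(p_0,s,r)$. Either $s>1/2$ and $r=R$, or $s=1/2$ and $r>R$. A family is parametrized by $q\in\Sigma\cap\mathcal P$, through $p_1\propto p_0(q/p_0)^{1/s}$. Condition 3 excludes countably many directions of $\log(q/p_0)$ modulo constants, hence countably many members. For any estimator, put

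$$\kappa_\phi(q)=\limsup_{N\to\infty}K_\phi/b_N .$$

By *almost every family* we mean every family with $s>1/2$, and the families with $s=1/2$ for Lebesgue almost every $(p_0,r)$.

**Theorem 3** *Let $\tau<\infty$, and let $\phi$ be any estimator. In almost every family, for all Borel $f\ge0$,*

$$\int_\Sigma\kappa_\phi f^2\,d\sigma\ \ge\ \iint_{\Sigma\times\Sigma}G(q,u)f(q)f(u)\,d\sigma(q)\,d\sigma(u).\tag{2}$$

For $\tau=0$, this says that $\int d\sigma/\kappa_\phi\le1$. Our main result follows from Theorems 2 and 3.

**Corollary 1** *Let $\tau<\infty$, and let $\Lambda$ be the largest eigenvalue of the kernel $G$ on $L^2(\sigma)$. In particular, $\Lambda=\sigma(\Sigma)$ if $\tau=0$.*

*(a) There is one weight, depending only on $\tau$, such that $K_w\sim\Lambda b_N$ for every $R$ and every generic pair. For $\tau=0$, one may take $w(u,p)=\sqrt{V(u,p)}$.*

*(b) For every estimator, in almost every family, $\kappa_\phi>0$ almost everywhere and $\operatorname{ess\,sup}\kappa_\phi\ge\Lambda$.*

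*(c) In the same families, if $\kappa_\phi\le\kappa_w$ almost everywhere for some weight $w$, then $\kappa_\phi=\kappa_w$ almost everywhere.*

At the phase transition itself, the best clutter factor is therefore

$$\big(1+o(1)\big)\ \sigma\{u:D(u,p_0)=D(p_1,p_0)\}\ \Big(\frac N{2\pi\mathrm e}\Big)^{(k-2)/2}.$$

For $\tau=0$, the original estimator has the right order, but it is not minimax unless $V(\cdot,p_0)$ is constant on $\Sigma$.

It remains to treat $M=o(N)$.

**Theorem 4** *Let $\tau=\infty$, and put $c_\phi(q)=\limsup\frac MN\log(K_\phi/b_N)$.*

*(a) The estimator with $w=1$ has $c_\phi(q)\le\frac12\max_{u\in\Sigma}\|q-u\|^2$ for every generic pair.*

*(b) For every estimator, in almost every family, $c_\phi(q)+c_\phi(u)\ge\|q-u\|^2$ for $\sigma\otimes\sigma$ almost all $(q,u)$.*

*Hence the optimal value of $\operatorname{ess\,sup}c_\phi$ is $\frac12(\operatorname{diam}\Sigma)^2$, with the diameter taken in $\|\cdot\|$.*

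These results have a simple explanation. The outcome is decided by lines whose empirical pmf is near $\Sigma$. The mle fears only the distractors within about $N^{-1/2}$ of $q$. Without $p_1$, one must guard all of $\Sigma$, which contains on the order of $\sigma(\Sigma)N^\nu$ such patches. Estimating $p_0$ then adds noise of variance $\tau_N\|q-u\|^2$ to the comparison between lines at $q$ and at $u$, and $G$ is the exponential moment of that noise.

Note: Fisher volumes and the expression $(1+\rho)^{1/\rho}$ also occur in universal compression, with the whole simplex in place of $\Sigma$; see Clarke and Barron (1990) and Yagli et al. (2017). Lower bounds valid for almost every parameter go back, in that subject, to Rissanen (1984).

## 4 Numerical illustration

The figures here evaluate the limit formulas and do not come from simulations. As $r\to0$ with $p_0$ fixed, $\Sigma$ approaches a round sphere of radius $\sqrt{2r}$. At the transition, $r\approx N^{-1}\log M$, and the best factor is approximately

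$$\frac{2\sqrt\pi}{\Gamma((k-1)/2)}\Big(\frac{\log M}{\mathrm e}\Big)^{(k-2)/2}.$$

For $M=1000$, this is about 5.7 when $k=3$ and 10.2 when $k=4$.

For $k=3$, as $r\to0$ with $\tau r$ fixed, $\Lambda/\sigma(\Sigma)$ tends to $e^{2\tau r}I_0(2\tau r)$, where $I_0$ is the modified Bessel function. This is the additional cost of not knowing $p_0$. It is about 3.4 at $\tau r=1/2$ and 17 at $\tau r=1$.

## 5 Conclusions

For generic pairs, not knowing the distributions amounts to multiplying the clutter by $\Lambda b_N$, and no estimator does uniformly better. Not knowing $p_0$ adds nothing when $M\gg N$, a constant factor when $M\asymp N$, and a factor exponential in $N/M$ when $M\ll N$. In the last case we have found only the exponent. We have not treated $R\ge R_\infty$, exact constants for non-generic pairs, or the extension to Markov chains conjectured by Jedynak and Karakos.

## 6 Proofs

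Permuting the lines at random does not change $e_\phi$. We may therefore take all estimators symmetric, and $t=1$. We write $\hat x$ for the type (empirical pmf) of a line $x$. The symbols $P_p,E_p$ refer to a line with law $p^N$. Constants $c,C>0$ do not depend on $N$, which is taken large. Put $d=k-1$ and $v_N(x)=(2\pi/N)^{d/2}\hat x^N(x)$, so that

$$p^N(x)=(N/2\pi)^{d/2}\,v_N(x)\,e^{-ND(\hat x,p)}.\tag{3}$$

By Stirling's formula, the lines of type $u$ have total $v_N$-mass $(1+o(1))N^{-d}\prod_a u(a)^{-1/2}$, uniformly on compact subsets of $\mathcal P$. This mass is always at most $CN^{-d}\prod_a(u(a)+1/N)^{-1/2}$. Thus $v_N$ has bounded total mass and, as a measure on types, converges to $v$.

We begin with two local limit results. The polynomial order in the first goes back to Hoeffding (1965).

**Lemma 1** *Let $(p,r)$ be regular, with sphere $\Sigma$, and let $p_N\to p$, $r_N\to r$. Put*

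$$Y(x)=N(D(\hat x,p_N)-r_N),\qquad\gamma_N=(N/2\pi)^\nu(2\pi N)^{-1/2}e^{-Nr_N}.$$

*(a) For some $\delta>0$, $Nv_N\{y\le Y\le y+1\}\le C$ whenever $|y|\le2\delta N$. Moreover, $P_{p_N}(Y\ge y)$ is at most $C\gamma_Ne^{-y}$ for $|y|\le\delta N$, and at most $CN\gamma_Ne^{-y}$ for all $y$.*

*(b) For $F$ continuous with compact support in $\bar{\mathcal P}\times\mathbb R$,*

$$N\sum_xv_N(x)F(\hat x,Y(x))\to\int_\Sigma\int_{\mathbb R}F(u,y)\,dy\,\frac{d\sigma(u)}{\sqrt{V(u,p)}}.$$

*(c) Let $y_N=o(N)$. Let the functions $L_N$ be uniformly bounded above, with $L_N(u_N)\to L(u)$ whenever $u_N\to u\in\Sigma$, where $L$ is continuous. Then, with either strict or weak inequality,*

$$P_{p_N}(Y+L_N(\hat x)\ge y_N)\sim\gamma_Ne^{-y_N}\int_\Sigma e^{L(u)}\frac{d\sigma(u)}{\sqrt{V(u,p)}}.$$

**Proof of Lemma 1:** For $u\in\Sigma$, the ratio $u/p$ is not constant on the support $A$ of $u$, since otherwise $r=-\log p(A)$. We can therefore cover $\Sigma$ by finitely many small boxes, each with two letters $a,b$ such that $u(a)$, $u(b)$ and

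$$J(u)=\log\frac{u(a)p(b)}{u(b)p(a)}$$

stay away from zero. The coordinates in a box are $u(a)$ and $\mathbf y=(u(i))_{i\ne a,b}$. Since $J=\partial D/\partial u(a)$, the sphere is locally a graph over $\mathbf y$, and

$$\frac{d\sigma}{\sqrt{V(u,p)}}=\frac{d\mathbf y}{|J(u)|\prod_iu(i)^{1/2}}.\tag{4}$$

This also shows that $\sigma$ is finite and depends weakly continuously on regular $(p,r)$.

(a) For small $\delta$, the boxes contain all types with $|Y|\le3\delta N$. In a box, moving one count from $b$ to $a$ changes $Y$ by at least $c$, always in the same direction. So each $\mathbf y$ carries $O(1)$ types with $Y\in[y,y+1]$. Their total $Nv_N$-mass is at most

$$CN^{-(k-2)}\sum_{\mathbf y}\prod_i(y_i+1/N)^{-1/2}\le C.$$

By (3), $p_N^N=\gamma_NNv_Ne^{-Y}$. The tail bounds follow by summing over unit intervals and using the bounded total mass of $v_N$.

(b) In the last sum, types with a coordinate below $\varepsilon$ contribute $O(\sqrt{\varepsilon+1/N})$. We may thus assume that $F$ is supported in one small box inside $\mathcal P$. There $\{D(\cdot,p_N)=r_N\}$ is a graph $u(a)=g_N(\mathbf y)$, with $g_N\to g$ in $C^2$. A type with $u(a)=j/N$ and bounded $Y$ has $Y=J\cdot(j-Ng_N(\mathbf y))+o(1)$. Our sum is therefore $N^{-(k-2)}\sum_{\mathbf y}B(\mathbf y,Ng_N(\mathbf y))+o(1)$, where

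$$B(\mathbf y,\theta)=\prod_iu(i)^{-1/2}\sum_{j\in\mathbb Z}F\big(u,J(u)(j-\theta)\big)$$

and $u$ is the point of $\Sigma$ over $\mathbf y$. The function $B$ is continuous and 1-periodic in $\theta$. By (4), its mean over $\theta$ gives the stated limit.

By trigonometric approximation, it remains to show that

$$T_N(f)=N^{-(k-2)}\sum_{\mathbf y}f(\mathbf y)e^{2\pi imNg_N(\mathbf y)}\to0$$

for integers $m\ne0$ and continuous $f$ with compact support. Shifting $y_1$ by $1/N$ shows that $T_N\big(f\cdot(1-e^{2\pi im\partial_1g})\big)\to0$. The Hessian of $D(\cdot,p)$ is positive definite, so $\partial_1^2g\ne0$. The factor $1-e^{2\pi im\partial_1g}$ thus vanishes only on a closed null set, and its continuous multiples are dense in $L^1$. Since $\limsup|T_N(f)|\le\int|f|$, the claim follows.

(c) Replacing $r_N$ by $r_N+y_N/N$, we may take $y_N=0$. Apply (b) to continuous upper and lower approximations of $e^{-y}\mathbf 1\{-L(u)\le y\le T\}$, and use (a) to let $T\to\infty$. ■

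Now fix a generic pair. Given $r_N\to r$, define $s_N$ by $D(q_{s_N},p_0)=r_N$. Write $q_N=q_{s_N}$, $\rho_N=1/s_N-1$, and

$$Z=\log\frac{q_N^N(x)}{p_0^N(x)}-Nr_N,\qquad W=ND(\hat x,q_N),\qquad Y=Z+W=N(D(\hat x,p_0)-r_N).$$

These three quantities are $O(N)$, and the mle ranks lines by $Z$. Also

$$p_0^N=e^{-Nr_N-Z}q_N^N,\qquad p_1^N=A_Ne^{\rho_NZ}q_N^N,\qquad A_N=\beta(s_N)^{N(1+\rho_N)}e^{N\rho_Nr_N}.\tag{5}$$

When $R<R_c$, we always take $r_N=r$ and write $\beta=\beta(1/2)$.

**Lemma 2** *Let $2W_\infty$ have the $\chi^2_{k-2}$ law. If $z_N=o(\sqrt N)$, then $\sqrt{2\pi NV}$ times the law of $(Z-z_N,W)$ under $P_{q_N}$ converges vaguely to the product of Lebesgue measure and the law of $W_\infty$. Moreover, for each $\theta<1$,*

$$\sup_z\sqrt N\,E_{q_N}[e^{\theta W};\,z\le Z\le z+1]\le C_\theta.\tag{6}$$

**Proof of Lemma 2:** We use the Fourier method of Breiman (1968). Put $\xi=\sqrt N(\hat x-q_N)$ and $\ell_N=\log(q_N/p_0)\to\ell$, so that $Z=\sqrt N\,\ell_N\cdot\xi$. The vector $\xi$ converges in law to a Gaussian vector $\xi_\infty$, standard for the Fisher metric at $q$. If $F$ is continuous and integrable, and its Fourier transform $\hat F$ has compact support, then

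$$\sqrt N\,E\big[F(Z-z_N)e^{i\lambda\cdot\xi}\big]=\frac1{2\pi}\int\hat F(y/\sqrt N)\,e^{-iyz_N/\sqrt N}\,Ee^{i(y\ell_N+\lambda)\cdot\xi}\,dy.$$

By condition 3, the last expectation has modulus at most $C_\lambda e^{-cy^2}$ while $y/\sqrt N$ stays bounded. By dominated convergence, the limit is

$$(2\pi V)^{-1/2}\Big(\int F\Big)\,E[e^{i\lambda\cdot\xi_\infty}\mid\ell\cdot\xi_\infty=0].$$

Take $F(z)=e^{i\mu z}(\sin^2z+\sin^2\pi z)/z^2$, whose modulus never vanishes, and apply Lévy's continuity theorem. This gives vague convergence for $(Z-z_N,\xi)$. The conditioned Gaussian vector has dimension $k-2$, and $W=\frac12\sum_a\xi(a)^2/q(a)+o(1)$ for bounded $\xi$. The first claim follows.

In (6), types away from $q$ contribute an exponentially small amount. By (3) and Pinsker's inequality, a type $u$ near $q$ contributes at most $CN^{(1-d)/2}e^{-cN|u-q_N|^2}$. Choose letters $a,b$ with $\ell(a)\ne\ell(b)$. Given the other $k-2$ coordinates, $O(1)$ types have $Z\in[z,z+1]$. The Gaussian sum over those coordinates is $O(N^{(d-1)/2})$. ■

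**Proof of Theorem 1:** (a) By (5), $EU$ lies between $\beta^{2N}E[e^{Z-Z'};Z'>Z]$ and the same expression with $\ge$. Here $Z,Z'$ come from independent lines with law $q^N$.

By Bahadur and Rao (1960), a sum $T$ of $N$ bounded, centred, non-lattice iid variables of variance $V'$ satisfies $E[e^{-T};T>0]\sim E[e^{-T};T\ge0]\sim(2\pi NV')^{-1/2}$. Hence $EU\sim\beta^{2N}/\sqrt{4\pi NV}$.

Fix $0<\varepsilon<r-R$. Since $U\le e^{-Nr-Z}$, we have $1-(1-U)^M\sim MU$ uniformly on $\{Z\ge-\varepsilon N\}$. The complement contributes at most $\beta^{2N}P_q(Z<-\varepsilon N)$ to $EU$, which is negligible.

(b) For $r_N\to r$ and $a>0$, put $M'=a\sqrt{2\pi NV}e^{Nr_N}$ and $h^a(x)=E[(1-U)^{M'}\mid X_1=x]$. By (5) and Lemma 2, $M'P_{p_0}(Z\ge z)\le Ce^{-z}$ for all $z$. This quantity is asymptotic to $ae^{-z}$ for $z=o(\sqrt N)$, also with strict inequality. It follows that

$$h^a-\exp(-ae^{-Z})\to0\ \text{ uniformly for bounded }Z,\qquad1-h^a\le Ce^{-Z},\qquad h^a\le Ce^{Z}.\tag{7}$$

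For the last bound, use $h^a\le\exp(-ce^{-Z})$ on $-2\log N\le Z\le0$. For smaller $Z$, monotonicity gives $h^a\le e^{-cN^2}$, which suffices because $Z=O(N)$.

Choose $a=1$, and choose $r_N$ so that $M'=M$. By (5), (7) and Lemma 2, the smaller of $e(M,N)$ and $1-e(M,N)$ is asymptotic to $A_N/\sqrt{2\pi NV}$ times

$$\int e^{\rho z}\big(1-\exp(-e^{-z})\big)dz\quad(\rho>0),\qquad\int e^{\rho z}\exp(-e^{-z})\,dz\quad(\rho<0).$$

Both integrals equal $|\Gamma(-\rho)|$. This is the stated formula with $s_N,\rho_N$ in place of $s,\rho$. The derivative of its exponent $\rho\log M+N(1+\rho)\log\beta(s)$ with respect to $\rho$ is $\log M-ND(q_s,p_0)$. This is $o(\sqrt N)$ between $\rho$ and $\rho_N=\rho+o(N^{-1/2})$, so the subscripts can be dropped. ■

We next turn error probabilities into clutter factors. For $R<R_c$, put

$$\epsilon_N=\frac{b_NM\beta^{2N}}{\sqrt{4\pi NV}}=\frac{M\beta^{2N}e^{Nr}\gamma_N}{2^{d/2}\sqrt V},\qquad k_N=\frac{e_\phi}{\epsilon_N}.\tag{8}$$

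By Theorem 1(a) and monotonicity, $K_\phi/b_N\sim k_N$ along any subsequence on which either side is $e^{o(N)}$. For generic pairs we may thus replace $K_\phi/b_N$ by $k_N$ in Theorems 2, 3 and 4.

For $R>R_c$, we choose $r_N$ from now on so that $M\gamma_N=1$. Then $h^a$ corresponds to $M'=a\sqrt V(N/2\pi)^\nu M$. The estimates (7) remain valid, including when $\rho=0$.

**Lemma 3** *Let $R>R_c$, $a_0>0$ and $|\rho|<\theta<1$. Let $h_N:\mathcal X^N\to[0,1]$ satisfy $h_N-\exp(-a_0e^{-Y})\to0$ uniformly for bounded $(Z,W)$, and*

$$h_N\le Ce^{\theta Y},\qquad1-h_N\le Ce^{-\theta Z}.$$

*Define $K$ by $E_{p_1}h_N=1-e(KM,N)$. Then $K/b_N\to a_0\sqrt V$.*

**Proof of Lemma 3:** By (7), $|h_N-h^a|\le Ce^{-\theta|Z|+\theta W}$. Hence (6), used with an exponent in $(\theta,1)$, justifies the limit

$$\frac{\sqrt{2\pi NV}}{A_N}E_{p_1}(h_N-h^a)\to E\int e^{\rho z}\big(\exp(-a_0e^{-z-W_\infty})-\exp(-ae^{-z})\big)dz.$$

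Since $Ee^{-\rho W_\infty}=(1+\rho)^{-\nu}$, the right side equals

$$\Gamma(1-\rho)\,\frac{a^\rho-a_0^\rho(1+\rho)^{-\nu}}{\rho},$$

or $\log(a/a_0)+\nu$ when $\rho=0$. It has the sign of $a-a_0(1+\rho)^{-\nu/\rho}$. Eventually $KM<M'$ if this sign is positive, and $KM>M'$ if it is negative. As $a$ is arbitrary, the lemma follows. ■

**Proof of Theorem 2:**

*The case $R>R_c$.* Here $M$ grows exponentially and $G=1$. By Hoeffding's inequality, all $\hat p_{(m)}$ are within $N^{-2}$ of $p_0$, except with probability at most $e^{-N^2}$, whatever the target line. Let $S^+(x)$ and $S^-(x)$ be the supremum and infimum, over $p$ in that ball, of

$$N(D(\hat x,p)-r_N)+\log(w(\hat x,p)+1/N).$$

Let $h_N(x)$ be the probability of success given $X_1=x$. Up to $e^{-N^2}$,

$$\big(1-P_{p_0}(S^+\ge S^-(x))\big)^M\le h_N(x)\le\big(1-P_{p_0}(S^->S^+(x))\big)^M.$$

Lemma 1(c) gives $MP_{p_0}(S^\pm\ge y)\sim e^{-y}\int\omega\,d\sigma$ for $y=o(N)$. For bounded $(Z,W)$ we have $S^\pm=Y+\log w(q,p_0)+o(1)$. So $h_N$ has the limit required in Lemma 3, with $a_0=\kappa_w(q)/\sqrt V$.

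We always have $S^+\le Y+C$. We also have $S^-\ge Z-C$: near $q$ the weight is bounded below, and elsewhere $W\ge cN\ge\log N$. Lemma 1(a) now gives $1-h_N\le Ce^{-\theta Z}$. The argument used for (7) gives $h_N\le Ce^{\theta Y}$. Lemma 3 yields (1).

*The case $R<R_c$.* Let $x,x'$ be lines 1 and 2. Let $\bar p$ be the pooled type of the other lines, and put $\eta=N(\bar p-p_0)$. For each fixed vector $f$ with zero sum, expanding the moment generating function gives

$$\log Ee^{\langle f,\eta\rangle}=\tfrac12\tau_N\big(\|f\|^2+O(1/M)\big).\tag{9}$$

Let $|\eta|$ be the maximum norm. The event $|\eta|>NM^{-1/4}$ has probability at most $Ce^{-cN\sqrt M}$ and can be discarded. Off this event,

$$N\sum_a\hat x(a)\log\frac{\hat p_{(1)}(a)}{p_0(a)}=\langle\hat x,\eta\rangle+\tau_N(\langle\hat x,\hat x'\rangle-1)+o(1)(|\eta|+\tau_N),$$

uniformly. The middle term is symmetric in $x,x'$, so

$$S_2-S_1=Y(x')-Y(x)+\log\frac{w(\hat x',\hat p_{(2)})+1/N}{w(\hat x,\hat p_{(1)})+1/N}+\langle\hat x-\hat x',\eta\rangle+o(1)(|\eta|+\tau_N).\tag{10}$$

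Put $\Theta_N=\gamma_N^{-1}e^{Y(x)}P(S_2\ge S_1\mid x,\eta)$. By (5) and (8),

$$\frac{MP(S_2\ge S_1)}{\epsilon_N}=2^{d/2}\sqrt V\,E[e^{-W}\Theta_N],\tag{11}$$

where on the right $x$ has law $q^N$ and is independent of $\eta$. Equations (9)–(11) hold for $\tau=\infty$ as well.

Let $\tau<\infty$. If $\hat x\to q$ and $\eta$ stays bounded, then (10) and Lemma 1(c) give

$$\Theta_N=\frac1{w(q,p_0)}\int e^{\langle q-u,\eta\rangle}\omega(u)\,d\sigma(u)+o(1).$$

By Lemma 1(a), $\Theta_N\le Ce^{C|\eta|}$ for $\hat x$ near $q$. Elsewhere $e^{-W}\Theta_N\le CN^2e^{-cN+C|\eta|}$. By (9), these bounds are uniformly integrable, and $Ee^{\langle q-u,\eta\rangle}\to G(q,u)$. Under $q^N$, $2W$ converges in law to $\chi^2_d$, so $Ee^{-W}\to2^{-d/2}$. Thus (11) tends to $\kappa_w(q)$, and the union bound gives the upper half of (1).

For the lower half, fix $r'\in(R,r)$. Consider the events that $S_m>S_1$ and that $m$ is the only distractor with $D(\hat p_m,p_0)>r'$. They are disjoint, and each implies an error. For $m=2$, the condition on lines $3,\dots,M+1$ is independent of $x,x'$, and fails with probability at most $M(N+1)^ke^{-Nr'}\to0$. The condition on line 2 follows from $S_2>S_1$ when $\hat x$ is near $q$ and $\eta$ is bounded. So these restrictions leave the limit of (11) unchanged, and (1) follows.

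*Without condition 3.* Lemma 1(a), and the upper bounds drawn from it, hold for all $k\ge2$. The Berry–Esseen theorem gives a constant $B$ with $P_{q_N}(z<Z\le z+B)\ge c/\sqrt N$ for $|z|\le\sqrt N$, and likewise for $Z'-Z$.

If $R<R_c$, then (11) stays bounded. The proof of Theorem 1(a) gives $e(M',N)\ge cM'\beta^{2N}/\sqrt N$ for $M'\asymp N^\nu M$. Hence $K_w=O(N^\nu)$.

If $R>R_c$, then on $|Z|\le\sqrt N$ we have $h_N\ge\exp(-Ce^{-Z})-e^{-N^2}$ and $h^a\le\exp(-cae^{-Z})$. For large $a$, this range contributes at least $c/\sqrt N$ to $E_{q_N}[e^{\rho_NZ}(h_N-h^a)]$. The rest contributes at least $-o(N^{-1/2})$, since $1-h_N\le Ce^{-\theta Z}$ above the range and $h^a\le e^{-N^2}$ below it. So $E_{p_1}h_N>E_{p_1}h^a$, and again $K_w=O(N^\nu)$. ■

The lower bounds for $R<R_c$ come from exchanging the target with a distractor and averaging over both pmfs. Let $\mathcal O$ be the open set of $(p,q)\in\mathcal P^2$ such that $r=D(q,p)>R$ and $(p,r)$ is regular. Each point represents the pair $p_0=p$, $p_1\propto q^2/p$, so $k_N$ is a function on $\mathcal O$. Let $dp$ be the uniform probability on $\mathcal P$. We write $\|\cdot\|_p$ for the norm with $p_0=p$.

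**Lemma 4** *Let $f,g\ge0$ be bounded Borel functions supported in the interior of a compact set $\mathcal K\subset\mathcal O$. Let $\alpha_N,\alpha'_N=o(N)$. Let $H\ge0$ be continuous, and suppose that for some $\delta>0$, all large $N$ and all $(p,q),(p,u)\in\mathcal K$,*

$$H(p,q,u)\le\exp\Big\{\tau_N\Big(\tfrac12\|q-u\|_p^2-\delta\Big)-\tfrac12(\alpha_N+\alpha_N')\Big\}.$$

*Then, for every estimator,*

$$\liminf\int(e^{-\alpha_N}f^2+e^{-\alpha'_N}g^2)\,k_N\,d\sigma\,dr\,dp\ \ge\ 2\int H(p,q,u)f(p,q)g(p,u)\,d\sigma(q)\,d\sigma(u)\,dr\,dp.$$

**Proof of Lemma 4:** Let $x,x'$ be the first two lines. Let $z$ be the remaining ones, with $n=(M-1)N$ letters and pooled type $\bar p$. Under $\bar P(z)=\int p^n(z)dp$, the type $\bar p$ is uniformly distributed. Let $\bar\phi(x,x',z)$ be the probability that line 1 is not chosen. By symmetry,

$$\bar\phi(x,x',z)+\bar\phi(x',x,z)\ge1.\tag{12}$$

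Put $\Delta_p=N(D(\hat x,p)-D(\hat x',p))$ and $y=\Delta_{\bar p}-(\alpha_N-\alpha_N')/2$. Fix $T>0$. Let $\mathcal T$ be the set of triples with $(\bar p,\hat x),(\bar p,\hat x')\in\mathcal K$ and $|y|\le T$, equipped with the measure

$$\mu_N=Nv_N(x)v_N(x')\bar P(z).$$

By Lemma 1(a) and compactness, the triples with a given $z$ have mass at most $C\bar P(z)$.

Choose $r'$ with $R<r'<\min_{\mathcal K}D(q,p)$. Remove from $\mathcal T$ the triples in which some line of $z$ has divergence above $r'$ from $\bar p$. Such $z$ have vanishing probability under each $p^n$, hence under $\bar P$. The mass removed is therefore $o(1)$.

Placing line 2 in each of the $M$ distractor positions now gives disjoint events. Indeed, it is the only distractor with large divergence, and a change of position alters $\bar p$ by $O(1/M)$. Thus

$$e_\phi\ge M\sum_{\mathcal T}p_1^N(x)\,p^N(x')\,p^n(z)\,\bar\phi(x,x',z),\tag{13}$$

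and likewise with $x,x'$ exchanged in the summand. By (3), (8) and $p_1=\beta^2q^2/p$,

$$\frac M{\epsilon_N}p_1^N(x)p^N(x')=\sqrt V\,Nv_N(x)v_N(x')\,(N/\pi)^{d/2}e^{-2ND(\hat x,q)}\,e^{\Delta_p}.\tag{14}$$

As a function of $p$, $p^n(z)e^{\Delta_p}$ is proportional to $\prod_ap(a)^{n\tilde p(a)}$, where $\tilde p=\bar p+(\hat x'-\hat x)/(M-1)$ is again a type of order $n$. Let $\Pi_{\tilde p}$ be the corresponding Dirichlet law. The Dirichlet integral and Stirling's formula give, uniformly on $\mathcal T$,

$$\begin{aligned}\frac{\int p^n(z)e^{\Delta_p}dp}{\bar P(z)e^{\Delta_{\bar p}}}&=\prod_a\frac{(n\tilde p(a))!}{(n\bar p(a))!}\,(n\bar p(a))^{N(\hat x(a)-\hat x'(a))}\\&=\exp\Big\{\frac{\tau_N}2\|\hat x-\hat x'\|_{\bar p}^2+O\Big(\frac{1+\tau_N}M\Big)\Big\}.\end{aligned}\tag{15}$$

Define

$$Q_NF(x,x',z)=\iint F(p,q)\,(N/\pi)^{d/2}e^{-2ND(\hat x,q)}\,dv(q)\,\Pi_{\tilde p}(dp).$$

Recall that $d\sigma\,dr=\sqrt V\,dv$. By (12)–(15) and the hypothesis on $H$, the integral on the left side of the lemma is at least $1-o(1)$ times

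$$\sum_{\mathcal T}\mu_N\,H(\bar p,\hat x,\hat x')\min\big\{e^yQ_N(f^2V)(x,x',z),\ e^{-y}Q_N(g^2V)(x',x,z)\big\}.\tag{16}$$

Suppose first that $f,g$ are continuous. For continuous $F$ with compact support, Laplace's method gives $Q_NF-F(\bar p,\hat x)\to0$ uniformly on $\mathcal T$. Apply Lemma 1(b) to the sum over $x'$, with $p_N=\bar p$ and $r_N=D(\hat x,\bar p)-(\alpha_N-\alpha_N')/(2N)$. That lemma allows arbitrary convergent sequences, so the convergence is locally uniform in $(\bar p,\hat x)$. The remaining sums are Riemann sums. Hence (16) tends to

$$\int\frac{H(p,q,u)}{\sqrt{V(q,p)V(u,p)}}\int_{-T}^T\min\{e^yf(p,q)^2V(q,p),\,e^{-y}g(p,u)^2V(u,p)\}\,dy\,d\sigma(q)\,d\sigma(u)\,dr\,dp.$$

This limit extends to Borel $f,g$ by $L^1$ approximation, because

$$\sum_{\mathcal T}\mu_N|Q_NF|\le C\int|F|\,dv\,dp,\tag{17}$$

and likewise with $x,x'$ exchanged. To prove (17), sum over $\tilde p$ instead of $\bar p$ and use three facts.

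- For fixed $\tilde p$ and $x$, the gradient of $y/N$ in $\hat x'$ along the simplex is $-\log(\hat x'/\bar p)+O(1/M)$. The count in Lemma 1(a) therefore bounds by $C$ the sum of $Nv_N(x')$ over the $x'$ allowed in $\mathcal T$.
- The average of $\Pi_{\tilde p}$ over all types $\tilde p$ is $dp$, since the average posterior is the prior.
- By (3), $\sum_xv_N(x)(N/\pi)^{d/2}e^{-2ND(\hat x,q)}\le2^{d/2}$.

Finally, let $T\to\infty$ and use $\int\min(Ae^y,Be^{-y})\,dy=2\sqrt{AB}$. ■

**Proof of Theorem 3:**

*Families with $s=1/2$.* Let $B_j=\{\sup_Nk_N\le j\}$. Let $f_0$ range over a countable, uniformly dense set of nonnegative continuous functions with compact support in $\mathcal O$. Apply Lemma 4 with $\alpha_N=\alpha_N'=0$, with $H=\theta G$ for $0<\theta<1$, and with

$$f=g=f_0\mathbf 1_{B_j}\mathbf 1_E(p,r),$$

where $E$ is any Borel set. Since $k_N\le j$ on $B_j$, the reverse Fatou lemma applies. Letting $\theta\uparrow1$ gives (2) for $f_0\mathbf 1_{B_j}$, integrated over $(p,r)\in E$.

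As $E$ is arbitrary, (2) holds in almost every family for all the functions $f_0\mathbf 1_{B_j}$ at once. In such a family, both sides are continuous in $f_0\in L^2(\sigma)$. By density and monotone convergence, (2) holds for every $f\ge0$ vanishing almost everywhere on $\{\kappa_\phi=\infty\}$. For any other $f$, its left side is infinite.

*Families with $s>1/2$.* Let $h(x)$ be the probability of success given $X_1=x$. It is the same function for all members of the family. If all $M+1$ lines have law $p_0^N$, the chosen line can lie in a set $B$ only if some line does. This gives the inequality familiar from auction theory (Border, 1991):

$$E_{p_0}[h;B]\le\frac{1-(1-P_{p_0}(B))^{M+1}}{M+1}\le\int_0^{P_{p_0}(B)}e^{-My}dy.$$

Taking $B=\{h>\lambda\}$ gives $ME_{p_0}(h-\lambda)_+\le\int_0^\infty(e^{-y}-\lambda)_+dy$. The function

$$\Psi(h)=\int_0^h(-\log\lambda)^{-1/s}d\lambda=\int_0^1(h-\lambda)_+\Psi''(\lambda)\,d\lambda$$

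is convex. Integrating the previous inequality against $\Psi''$, we get

$$ME_{p_0}\Psi(h)\le\int_0^\infty\Psi(e^{-y})\,dy=\Gamma(1-\rho).\tag{18}$$

Fix a generic member $q$ and a finite $\kappa>\kappa_\phi(q)$. Put

$$h^*=\exp\big(-\kappa V^{-1/2}e^{-(s/s_N)Y}\big).$$

Lemma 3 applies to $h^*$, so $E_{p_1}h\ge E_{p_1}h^*$ eventually. Multiply the inequality $\Psi(h)\ge\Psi(h^*)+\Psi'(h^*)(h-h^*)$ by $e^{-W/s_N}p_0^N$, and sum over $x$. By (5), $\Psi'(h^*)e^{-W/s_N}p_0^N$ is a positive multiple of $p_1^N$. The linear term is therefore nonnegative. Since $M\gamma_N=1$, we obtain

$$(N/2\pi)^\nu ME_{p_0}[\Psi(h)e^{-W/s_N}]\ge\sqrt{2\pi N}\,E_{q_N}[e^{-Z}\Psi(h^*)e^{-W/s_N}].$$

By Lemma 2, the lower limit of the right side is at least

$$\frac1{\sqrt V}E\int e^{-z-W_\infty/s}\,\Psi\big(\exp(-\kappa V^{-1/2}e^{-z-W_\infty})\big)dz=\frac{\Gamma(1-\rho)}\kappa Ee^{-\rho W_\infty}=\frac{\Gamma(1-\rho)s^\nu}{\kappa}.$$

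Hence, at every generic member,

$$\liminf\,(N/2\pi)^\nu ME_{p_0}[\Psi(h)e^{-W/s_N}]\ge\Gamma(1-\rho)s^\nu/\kappa_\phi(q).\tag{19}$$

Now let $q$ range over a compact set $A\subset\Sigma\cap\mathcal P$. By the implicit function theorem, $s_N\to s$ uniformly and $q\mapsto q_N$ tends to the identity in $C^1$. Uniformly in $x$,

$$\int_Ae^{-ND(\hat x,q_N)/s_N}d\sigma(q)\le(1+o(1))(2\pi s/N)^\nu.\tag{20}$$

Indeed, by Pinsker's inequality only the patch $|q_N-\hat x|\le N^{-1/3}$ matters. There $D$ is $\frac12+o(1)$ times the squared distance in the Fisher metric frozen at a point of the patch. Orthogonal projection onto the tangent plane does not increase that distance and has Jacobian $1+o(1)$. What remains is a Gaussian integral in dimension $2\nu$.

Integrate (19) over $A$, and use Fatou's lemma, (20) and (18). This gives $\int_Ad\sigma/\kappa_\phi\le1$, hence $\int_\Sigma d\sigma/\kappa_\phi\le1$. Since $G=1$ here, the Cauchy–Schwarz inequality yields (2). ■

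**Proof of Corollary 1:** We use Jentzsch's theorem. A continuous, symmetric, strictly positive kernel on a compact space with a finite nonzero measure has exactly one nonnegative eigenfunction of mean one, and its eigenvalue is the largest one. Let $\psi_{p,r}$ be this eigenfunction for $G$ on the sphere with regular parameters $(p,r)$.

The equation $\psi=\Lambda^{-1}\int G(\cdot,u)\psi(u)\,d\sigma(u)$ extends it to $\bar{\mathcal P}$. Since $\sigma(\Sigma)\le\Lambda\le\sigma(\Sigma)\max G$, the extension lies between $1/\max G$ and $\max G$, with the maximum taken over $\bar{\mathcal P}^2$. The extensions are also equicontinuous for $p$ in a compact set. Weak continuity of $\sigma$, the Arzelà–Ascoli theorem and uniqueness show that $\psi_{p,r}$ depends continuously on $(p,r)$.

Thus $w(u,p)=\sqrt{V(u,p)}\,\psi_{p,D(u,p)}(u)$ is a weight, where we set $\psi=1$ at non-regular parameters. By (1), $\kappa_w=\Lambda$. For $\tau=0$ we have $\psi=1$. This proves (a).

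For (b), take $f=\mathbf 1\{\kappa_\phi=0\}$ and $f=\psi$ in (2). For (c), take $f=\omega$, for which the right side of (2) equals $\int\kappa_w\omega^2d\sigma$. ■

**Proof of Theorem 4:** Here $R=0<R_c$.

(a) We use (10) and (11) with $w=1$. Off the discarded event, $S_2-S_1=Y(x')-Y(x)+o(N)$, so $\Theta_N\le e^{o(N)}$ by Lemma 1(a). Types $\hat x$ outside a fixed neighbourhood of $q$ therefore contribute an exponentially small amount to (11). If that neighbourhood is small enough, so do types $\hat x'$ outside a given neighbourhood of $\Sigma$.

Fix $\varepsilon>0$. For small neighbourhoods and a fine finite net $(u_j)$ of $\Sigma$, Lemma 1(a) bounds the remaining part of $\Theta_N$ by

$$C\exp\big\{\max_j\langle q-u_j,\eta\rangle+\varepsilon(|\eta|+\tau_N)\big\}.$$

The exponent is a maximum of finitely many affine functions of $\eta$. By (9) and the union bound,

$$k_N\le C_\varepsilon\exp\Big\{\tau_N\Big(\tfrac12\max_{u\in\Sigma}\|q-u\|^2+O(\varepsilon)\Big)\Big\}.$$

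Since $\tau_N\to\infty$ and $\varepsilon$ is arbitrary, (a) follows.

(b) Fix rationals $a,a'$ and $\varepsilon>0$, an integer $j$, and a compact subset of $\mathcal O$. Let $f$ be the indicator of the points of that subset where $k_N\le e^{a\tau_N}$ for all $N\ge j$. Define $g$ in the same way with $a'$. Lemma 4 applies with $\delta=\varepsilon$ and

$$\alpha_N=(a+\varepsilon)\tau_N,\qquad\alpha_N'=(a'+\varepsilon)\tau_N,\qquad H=\min\{1,(\|q-u\|_p^2-a-a'-4\varepsilon)_+\}.$$

Its left side is zero. Hence $\|q-u\|_p^2\le a+a'+4\varepsilon$ almost everywhere on $\{f(p,q)g(p,u)=1\}$.

Take the union of the exceptional sets over all these choices, with countably many compact sets exhausting $\mathcal O$. Outside this null set, $\|q-u\|^2\le a+a'$ whenever $a>c_\phi(q)$ and $a'>c_\phi(u)$. In particular, $c_\phi>-\infty$ almost everywhere, and (b) follows by Fubini's theorem.

Finally, (4) shows that $\sigma$ has full support on $\Sigma$. So (b) gives $\operatorname{ess\,sup}c_\phi\ge\frac12(\operatorname{diam}\Sigma)^2$, and (a) shows that this value is attained. ■
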